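# Querying One of Many Agents per Round: Near-Optimal Dynamic Regret of Online Frank-Wolfe for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization of a sum of $n$ drifting smooth convex losses when a coordinator may obtain only $K$ local gradients per round. We give a Frank-Wolfe algorithm that revisits randomly chosen agents at dyadic lags. Against an oblivious environment, its expected dynamic regret divided by $n$ is
$$\mathcal O\big(H+\sqrt{\kappa TH/K}\,\log^2(2KT)\big).$$
Here $T$ is the horizon, $H\ge1$ bounds the function variation of the local losses and need not be known, and $\kappa$ is a type-2 constant of the constraint set. This constant is $1$ for Euclidean balls and logarithmic in the dimension for simplices, $\ell_1$ balls and nuclear-norm balls. On these sets, one local gradient per round nearly matches the known rate of online Frank-Wolfe with all $n$ gradients, and it improves on the $T^{2/3}H^{1/3}$ rate for generic noisy gradients. For every compact convex set, with the losses normalized relative to that set, we prove a lower bound that matches up to the logarithmic factor when $n\gtrsim KT/H$. On high-dimensional Euclidean balls we determine, up to logarithms, the optimal regret under a total gradient budget for every $n$.

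## I. Introduction

In distributed online convex optimization, each of $n$ agents holds a convex loss $f_{i,t}$ in round $t$. A decision $x_t$ must be chosen from a compact convex set $X\subset\mathbb R^d$ before these losses are seen. With $F_t=\sum_if_{i,t}$, performance is measured by the dynamic regret
$$\mathbf{Regret}_d(T)=\sum_{t=1}^T\Big[F_t(x_t)-\min_{x\in X}F_t(x)\Big].\tag{1}$$
It can be sublinear only if the losses change slowly. Zhang, Shi, Zhang and Yuan [1] quantify the change by the function variation
$$H_T=\sum_{t=1}^{T-1}\max_i\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|.\tag{2}$$

Their algorithm replaces projections by a linear oracle over $X$, and every agent takes about $T^\gamma$ Frank-Wolfe (FW) steps per round. For a fixed network the regret is $\mathcal O(T^{1-\gamma}+H_T)$, at a cost of $nT^{1+\gamma}$ local gradients and as many oracle calls. This shows that computation can be exchanged for regret. We ask how many local gradients a given regret actually requires. Table I summarizes the comparison.

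**Table I.** Orders of regret divided by $n$, for $H=1+H_T\le T$. The last column assumes strong convexity and interior minimizers. Problem and network constants are suppressed.

| Reference | Local gradients | Projection-free | Needs $H$ | Convex | Strongly convex |
|---|---|---|---|---|---|
| Zhang *et al.* [1] | $nT^{1+\gamma}$ | Yes | No | $T^{1-\gamma}+H$ | $T^{1-\gamma}+H$ |
| Wan *et al.* [4], run on $F_t$ | $nT$ | Yes | No | $\sqrt{TH}$ | $H$ |
| Besbes *et al.* [2], one random agent | $T$ | No | Yes | $T^{2/3}H^{1/3}$ | $\sqrt{TH}$ |
| **This work**, $K=1$ | $T$ | Yes | No | $\sqrt{\kappa TH}\log^2T$ | $\kappa H\log^4T$ |

### A. Related Work

Kalhan *et al.* [3] bounded the dynamic regret of online FW. Wan, Zhang and Song [4] improved the bound for smooth losses to $\mathcal O(\sqrt{T(1+H_T)})$ by using a step proportional to the FW gap. Their result uses exact gradients of the whole objective. Recent lower bounds on linear-oracle calls [7], [8] concern static regret and a different resource.

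A random agent supplies an unbiased noisy gradient. For such feedback, Besbes, Gur and Zeevi [2] proved that the rates in the third row of Table I are minimax; see [5] for other variation measures. In federated learning, Ganguly and Aggarwal [6] obtain order $\sqrt{ST}$ under $S$ abrupt changes and order $T^{2/3}H^{1/3}$ under gradual drift, up to logarithms.

For a fixed finite sum, variance reduction is well understood [9]–[11]. It has also been studied for strongly convex sums that grow by one term at a time [12]. Restarting an optimal finite-sum method still costs a pass over all agents at each restart.

Our construction draws on several earlier ideas:

- Measuring the same unit twice to estimate a change is rotation sampling [13]. Combining differences across scales is multilevel Monte Carlo [14].
- Gradient differences were used in stationary FW methods in [15] and, along a binary tree, in [16].
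- Pulling an iterate toward a snapshot comes from Katyusha [17]. The negative Bregman terms produced by averaging are exploited in [18].
- Martingale type is known to govern static adversarial regret [19].

### B. Motivations and Challenges

The noisy-gradient model ignores a feature of (2): it limits the change of the *individual* losses, not only of their sum. An agent that is queried twice therefore reveals more than two unrelated agents do. Three obstacles stand in the way of using this.

- Function variation does not keep the minimizers close. The decision must move, and its movement makes old gradients stale.
- The gradient error and the movement feed each other. No curvature is available to stabilize this loop.
- The right step size depends on both the unknown variation and the geometry of $X$.

We address the first two by starting each step from an average of past iterates, taken at the same lags at which agents are revisited. The resulting decrease of the loss pays for the sampling variance. A nonlinear step rule addresses the third.

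### C. Contributions

The results concern smooth convex local losses, fixed in advance and accessed by a coordinator. We count gradient evaluations and oracle calls. We do not count the cost of relaying queries or broadcasting decisions.

(i) We give a projection-free algorithm that uses any prescribed number $K\ge1$ of local gradients per round and does not know the variation. Its regret bound, divided by $n$, is independent of $n$ (Theorem 1). Under strong convexity with uniformly interior minimizers, the same algorithm attains order $1+H_T$, up to logarithms and problem constants, already for $K=1$ (Corollary 2).

(ii) For each constraint set, and for $n\gtrsim KT/H$, the bound is minimax up to a factor $\log^2(2KT)$ in the loss class of Assumption 2 (Theorem 2). The hard instances are linear and change at most $H$ times. In this regime, arbitrary drift of smooth convex losses is therefore essentially no harder than $H$ abrupt changes of linear losses.

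(iii) Revisiting agents is necessary for this rate when $n$ is large (Proposition 1). On high-dimensional Euclidean balls we find the trade-off between regret and total gradient budget for every $n$, up to logarithms (Theorem 3).

### D. Organization and Notations

Section II describes the model and the algorithm. Section III contains the results, and Section IV concludes. The remaining proofs are in the appendices.

**Notation.** The Euclidean norm is $\|\cdot\|_2$. Without a subscript,
$$\|g\|=\max_{x,y\in X}\langle g,x-y\rangle$$
is the width of $X$ in direction $g$, which is a seminorm. We write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ and $\mathcal D=\{1,2,4,\dots\}$. The $\sigma_j$ are independent uniform signs. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

## II. Problem Formulation

### A. The Optimization Problem and Some Assumptions

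The losses are fixed before play begins. In round $t$:

1. The coordinator announces $x_t\in X$, which all agents use.
2. It makes $K$ successive queries. Each names an agent $i$ and a point $z\in X$, and returns $\nabla f_{i,t}(z)$.

Past losses cannot be queried. The total number of queries is $B=KT$. In a strongly connected network, any agent can act as coordinator by having its messages relayed.

**Assumption 1.** The set $X$ is compact and convex, and has at least two points.

**Assumption 2.** Each $f=f_{i,t}$ is differentiable and convex on $X$, and for all $x,y\in X$,
$$\|\nabla f(x)\|\le1,\qquad\|\nabla f(y)-\nabla f(x)\|^2\le2D_f(y,x).\tag{3}$$

**Remark 1.** Condition (3) is an affine-invariant form of Lipschitz continuity and smoothness. Suppose that $X$ has Euclidean diameter $M$, that $\|\nabla f\|_2\le L_X$ on $X$, and that $f$ is convex and $G_X$-smooth on $\mathbb R^d$. Co-coercivity and $\|g\|\le M\|g\|_2$ show that $f/\max\{L_XM,G_XM^2\}$ satisfies (3). These are the assumptions of [1], with convexity and smoothness required on the whole space.

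Our upper bounds need only the *average* variation
$$\bar H_T=\sum_{t=1}^{T-1}h_t\le H_T,\qquad h_t=\frac1n\sum_{i=1}^n\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|.$$

The geometry enters through $\kappa_m$, the smallest number such that
$$\mathbb E\Big\|\sum_{j=1}^m\sigma_jv_j\Big\|^2\le\kappa_m\sum_{j=1}^m\|v_j\|^2\quad\text{for all }v_1,\dots,v_m.\tag{4}$$
This is the squared type-2 constant on $m$ vectors. Put $\kappa=\sup_m\kappa_m$. The sequence $\kappa_m$ is nondecreasing and $\kappa_1=1$. Splitting a sum into two halves gives $\kappa_{2m}\le2\kappa_m$.

The following estimates are standard [20], [22].

- Always $\kappa\le d$, and for a cube $\kappa_m$ has order $\min\{m,d\}$.
- For a Euclidean ball, $\kappa=1$.
- For a polytope with $V$ vertices, $\kappa=\mathcal O(\log V)$.
- For nuclear-norm balls and the trace-one spectrahedron, $\kappa=\mathcal O(\log 2d)$.

### B. Algorithm DRFW

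The dyadic revisiting Frank-Wolfe (DRFW) algorithm uses the quantities
$$\ell=1+\lfloor\log_2B\rfloor,\qquad N=\lceil B/(2\ell)\rceil,\qquad\lambda=20\big(1+\sqrt{2\ln B}\big)$$
and, for $s\ge0$, the functions
$$\omega(s)=\sup_{m\in\mathcal D}\Big(\frac{s^2}{\kappa_m}-\frac1m\Big),\qquad\Psi(s)=5\ell\,\omega\Big(\frac{s}{5\ell\lambda}\Big).\tag{5}$$

The $B$ queries are divided, in chronological order, into $N$ iterations of $2\ell$ queries each. The last iteration may be incomplete. An iteration can span several rounds, and a round can contain several iterations.

---

**Algorithm 1 (DRFW).**

*Initialize.* Choose $x_1\in X$. Set $z_j=x_1$ for $j\le0$, and $g_0=0$. Let the agents $i(k,m)$, for $k\ge1$ and $m\in\mathcal D$, be independent and uniform.

*For $k=1,\dots,N$:*

1. **Anchor.** Set $y_k=\sum_{m\in\mathcal D}\frac1{2m}z_{k-m}$.
2. **FW step.** Compute $v_k\in\arg\min_{v\in X}\langle g_{k-1},v\rangle$ and $a_k=\langle g_{k-1},y_k-v_k\rangle$. Set
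$$z_k=y_k+\alpha_k(v_k-y_k),\qquad\alpha_k=\frac{\Psi(a_k/2)}{a_k/2},$$
with $\alpha_k=0$ if $a_k=0$.
3. **Visits.** For $m=1,2,4,\dots,2^{\ell-1}$, query two agents at $z_k$.
   - Query $i(k+m,m)$ and store its answer, unused, until iteration $k+m$.
   - Query $i(k,m)$. Let $\Delta_{k,m}$ be this answer minus the answer stored for it in iteration $k-m$. If $k\le m$, subtract nothing.
4. **Tracking.** For completed blocks put $\bar\Delta_{m,q}=\frac1m\sum_{j=(q-1)m+1}^{qm}\Delta_{j,m}$, and put $\bar\Delta_{m,0}=0$. Writing $q=\lfloor k/m\rfloor$, set
$$g_k=\sum_{m\in\mathcal D,\ m\le k}\begin{cases}\frac12\bar\Delta_{m,q},&q\text{ even},\\[2pt] \bar\Delta_{m,q}+\frac12\bar\Delta_{m,q-1},&q\text{ odd}.\end{cases}\tag{6}$$

*Decisions.* Let $x_{t+1}$ be the average of the $K$ query points of round $t$.

---

The weights in step 1 sum to one. Since $a_k\le\|g_{k-1}\|\le3\ell$ and $\omega(s)\le s^2$, we have $\alpha_k\in[0,1]$. Hence all points are feasible.

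**Remark 2.** The algorithm and its upper bounds remain valid if $\kappa_m$ is replaced by any nondecreasing upper bound satisfying $\kappa_{2m}\le2\kappa_m$. For a constant bound, $\omega$ is quadratic and $\alpha_k$ is proportional to the estimated FW gap, as in [4].

## III. The Convergence Analysis

### A. Preliminaries

Fix any $H\ge\max\{1,\bar H_T\}$. Let $t_k$ be the round containing the first query of iteration $k$, and let $t_{N+1}=T$. Define
$$\Phi_k=\frac{F_{t_k}}n,\qquad\nabla_k=\nabla\Phi_k(z_k),\qquad\delta_k=\sum_{t=t_k}^{t_{k+1}-1}h_t.$$
Set $\nabla_j=0$ and $\delta_j=0$ for $j\le0$. The queries of iteration $k$ occur in rounds $t_k,\dots,t_{k+1}$, and $\sum_k\delta_k\le H$. By Jensen's inequality, each $F_t/n$ satisfies (3).

The suboptimality, the FW gap and the tracking error are
$$r_k=\Phi_k(z_k)-\min_X\Phi_k,\qquad G_k=\max_{u\in X}\langle\nabla_k,z_k-u\rangle,\qquad e_k=\|\nabla_k-g_{k-1}\|.$$
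Convexity and (3) give $0\le r_k\le G_k\le1$. The analysis is organized around
$$Y=\sum_{k=1}^N\sum_{m\in\mathcal D}\frac{D_{k,m}}{2m},\qquad D_{k,m}=D_{\Phi_k}(z_{k-m},z_k)\ge0.$$
This quantity is bounded by a deterministic constant depending on $N$.

The function $\omega$ is convex and nondecreasing, with $0\le\omega(s)\le s^2$. Moreover,
$$\omega(\theta s)\le\theta^2\omega(s)\quad(0\le\theta\le1),\qquad\omega\big(\sqrt{\kappa_m/m}\big)\le\frac1m\quad(m\in\mathcal D).\tag{7}$$
The first inequality holds term by term in (5). For the second, a term with index $m'\ge m$ is at most $1/m$ because $\kappa_{m'}\ge\kappa_m$. A term with $m'<m$ is nonpositive because $\kappa_m/m\le\kappa_{m'}/m'$.

### B. Main Convergence Results

Assumptions 1 and 2 are in force in the three lemmas.

**Lemma 1 (Gradient drift).** If $f$ and $f'$ satisfy Assumption 2, then for every $x\in X$,
$$\|\nabla f(x)-\nabla f'(x)\|^2\le8\max_X|f-f'|.$$

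*Proof:* See Appendix A.

**Lemma 2 (Tracking error).** Algorithm 1 satisfies
$$\mathbb E\sum_{k=1}^N\Psi(e_k)\le\tfrac12\mathbb EY+\tfrac52\ell H.$$

*Proof:* See Appendix B.

**Lemma 3 (Descent of the anchored steps).** For every outcome of the sampling,
$$\sum_{k=1}^N\Psi(a_k/2)+Y\le\tfrac52\ell H+\sum_{k=1}^N\Psi(e_k).$$

*Proof:* See Appendix C.

In Lemma 2, $Y$ accounts for the variance caused by movement. In Lemma 3 it is the gain from anchoring. Combining the two eliminates it.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Algorithm 1 makes $K$ gradient queries per round and $N\le KT$ linear-oracle calls in total. Simultaneously for all $H\ge\max\{1,\bar H_T\}$ and $m\in\mathcal D$,
$$\mathbb E\sum_{k=1}^NG_k^2\le(15\ell\lambda)^2\kappa_m\Big(\frac32H+\frac Nm\Big).\tag{8}$$
Furthermore, with $m_*=\lceil KT/H\rceil$,
$$\mathbb E\,\mathbf{Regret}_d(T)\le cn\Big(H+\ell^2\sqrt{\frac{\kappa_{m_*}TH}{K}}\Big).\tag{9}$$

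*Proof:* Inserting Lemma 2 into Lemma 3 gives $\mathbb E\sum_k\Psi(a_k/2)+\frac12\mathbb EY\le5\ell H$. A second use of Lemma 2 yields
$$\mathbb E\sum_k\big[\Psi(a_k/2)+\Psi(e_k)\big]\le\tfrac{15}2\ell H.$$

By the choice of $v_k$,
$$G_k\le\langle g_{k-1},z_k-v_k\rangle+e_k=(1-\alpha_k)a_k+e_k\le3\max\{a_k/2,e_k\}.$$
Since $\Psi$ is nonnegative and nondecreasing, it follows that
$$\mathbb E\sum_k\omega\Big(\frac{G_k}{15\ell\lambda}\Big)\le\frac32H.$$
Keeping a single term of the supremum in (5) proves (8).

Next let $\operatorname{gap}_t(x)=(F_t(x)-\min_XF_t)/n$. This lies in $[0,1]$ and satisfies $\operatorname{gap}_{t+1}\le\operatorname{gap}_t+2h_t$. If iteration $k$ makes a query in round $t$, then $\operatorname{gap}_t(z_k)\le r_k+2\delta_k$.

Let $s_k\le2\ell$ be the number of queries in iteration $k$, so that $\sum_ks_k=B$. Convexity and the definition of $x_{t+1}$ give
$$\frac{\mathbf{Regret}_d(T)}n\le1+2H+\frac{4\ell H}K+\frac1K\sum_ks_kr_k.\tag{10}$$
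By the Cauchy-Schwarz inequality, $\mathbb E\sum_ks_kr_k\le(2\ell B\,\mathbb E\sum_kG_k^2)^{1/2}$.

In (8), take the smallest $m\in\mathcal D$ with $m\ge m_*$. Then $N/m\le H$ and $\kappa_m\le2\kappa_{m_*}$. Since $\lambda=\mathcal O(\sqrt\ell)$, the last term of (10) has expectation $\mathcal O(\ell^2\sqrt{\kappa_{m_*}TH/K})$. This also dominates $4\ell H/K$ when $H\le T$. When $H>T$, (9) follows from $\operatorname{gap}_t\le1$. $\square$

The lower bounds hold for a larger class of methods. A *$B$-query learner* is any randomized method that makes at most $B$ queries in total. It may distribute them adaptively over the rounds, know $H$, receive function values as well as gradients, and perform unlimited other computation.

**Theorem 2.** Let $X$ satisfy Assumption 1, let $1\le H\le T$, and suppose $n\ge2048\,m_*$, where $m_*=\lceil KT/H\rceil$. For every $KT$-query learner there are affine losses satisfying Assumption 2, with $H_T\le H$, such that
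$$\mathbb E\,\mathbf{Regret}_d(T)\ge cn\Big(H+\sqrt{\frac{\kappa_{m_*}TH}K}\Big).$$
The lower bound $nH/4$ holds for every $n$.

*Proof:* See Appendix D.

### C. Discussions

**Corollary 1.** Under Assumptions 1 and 2, Algorithm 1 with $K=1$ has expected regret
$$\mathcal O\Big(n\sqrt{\kappa T(1+\bar H_T)}\,\log^2(2T)\Big).$$
With $K=\lceil T^\gamma\rceil$ and $0<\gamma\le1$, its expected regret is
$$\mathcal O\Big(n\big[\bar H_T+\kappa T^{1-\gamma}\log^4(2T)\big]\Big).$$

*Proof:* Take $H=1+\bar H_T$ in (9). The first claim uses $\min\{H,T\}\le\sqrt{TH}$ and the trivial bound $nT$. The second uses $2\sqrt{ab}\le a+b$. $\square$

Thus, on the simplex and the $\ell_1$ ball used in the experiments of [1], the guarantee of that paper is recovered up to logarithms with $n$ times fewer gradients and oracle calls.

**Corollary 2.** In addition to Assumptions 1 and 2, suppose that each $F_t/n$ is $\mu$-strongly convex in $\|\cdot\|_2$. Suppose also that the Euclidean ball of radius $R$ around its minimizer lies in $X$. Then, without knowing $\mu$, $R$ or the variation, Algorithm 1 satisfies
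$$\mathbb E\,\mathbf{Regret}_d(T)\le cn(1+\bar H_T)\Big(1+\frac{\kappa\ell^4}{K\mu R^2}\Big).$$

*Proof:* Let $x^*$ minimize $\Phi_k$. Maximizing over the ball around $x^*$ gives
$$G_k\ge\langle\nabla_k,z_k-x^*\rangle+R\|\nabla_k\|_2\ge R\|\nabla_k\|_2.$$
Strong convexity gives $r_k\le\|\nabla_k\|_2^2/(2\mu)\le G_k^2/(2\mu R^2)$. Let $m\to\infty$ in (8) and substitute into (10). The term $4\ell H/K$ is absorbed because $\mu R^2/2\le\max_X\operatorname{gap}_t\le1$. $\square$

These corollaries do not contradict [2], where the noise is fresh in every round. The next result shows that the improvement requires a second query to the same agent.

**Proposition 1.** Let $X=[0,1]$ and $1\le H\le T$, and let $n$ be sufficiently large in terms of $K$ and $T$. Suppose a learner makes $K$ queries per round and never queries an agent twice. Then on some linear losses satisfying Assumption 2 and $H_T\le H$, its expected regret is at least $cnT^{2/3}(H/K)^{1/3}$.

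*Proof:* See Appendix E.

**Remark 3 (A changing data set).** Suppose one of the $n$ losses is replaced arbitrarily in each round, and normalize all losses to vanish at $x_1$. Then $H_T$ may be of order $T$, whereas $\bar H_T\le2T/n$. For $T\ge n$, one gradient per replacement keeps the time-averaged expected error of the mean loss at $\mathcal O(\sqrt{\kappa/n}\,\log^2(2T))$.

### D. The Trade-off Between Regret Bound, Computational Cost, and Number of Agents

When there are few agents, a pass over all of them becomes affordable. On Euclidean balls we can locate this transition.

**Theorem 3.** Let $1\le H\le T$, $B=KT$ and $n\ge1$. Let $X$ be the Euclidean unit ball, in a dimension that is sufficiently large in terms of $n$ and $B$. Define
$$\mathcal R=H+T\min\Big\{\Big(\frac HB\Big)^{1/2},\Big(\frac{\sqrt n\,H}B\Big)^{2/3}\Big\}.$$
Over losses satisfying Assumption 2 and $H_T\le H$, the minimax expected regret of $B$-query learners is $\Omega(n\mathcal R)$ and $\mathcal O(n\mathcal R\log^2(2B))$.

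*Proof:* See Appendix F.

The transition occurs at $n=\sqrt{B/H}$. Below it, periodic restarts of a known finite-sum method are near-optimal. That strategy uses projections, knows $H$, and spends its queries in bursts. Above it, Algorithm 1 is near-optimal.

Equivalently, for $\varepsilon$ at least a large constant times $H/T$ and at most a small constant times $\sqrt{H/T}$, the number of gradients needed for regret $n\varepsilon T$ is, up to logarithms,
$$H\min\{\sqrt n\,\varepsilon^{-3/2},\ \varepsilon^{-2}\}.$$
In particular, when $n\ge T/H$, regret of order $nH$ takes about $T^2/H$ gradients in the entire network. The algorithm of [1] spends that many at each agent.

## IV. Conclusions

When the individual losses are smooth, convex and slowly varying, revisiting a few agents can replace querying all of them. With sufficiently many agents, the minimax dynamic regret on every compact convex set is determined, up to a squared logarithm, by the type-2 constants of that set. A Frank-Wolfe method attains it without knowing the variation. It remains open whether the logarithms can be removed, and what the rate is for few agents outside the Euclidean setting.

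## Appendix A: Proof of Lemma 1

Let $u\in X$, $s\in[0,1]$, $y=x+s(u-x)$ and $w=\nabla f(y)-\nabla f(x)$. Adding (3) to the same inequality with $x$ and $y$ exchanged gives
$$\|w\|^2\le\langle w,y-x\rangle\le s\|w\|.$$
Hence $\|w\|\le s$. Integrating along the segment gives $0\le D_f(y,x)\le s^2/2$. The same holds for $f'$.

Put $\phi=f-f'$, so that $|D_\phi(y,x)|\le s^2/2$. Applying this to two points $u,u'\in X$ and subtracting, we obtain
$$s\langle\nabla\phi(x),u-u'\rangle\le2\max_X|\phi|+s^2.$$
Maximize over $u,u'$ and take $s=\|\nabla\phi(x)\|/2$, which is at most $1$ by (3). $\square$

## Appendix B: Proof of Lemma 2

Only blocks $(m,q)$ with $q\ge1$ and $qm\le N-1$ are involved. Sums over $m$ below have at most $\ell$ terms.

*Step 1: the estimator is exact on exact data.* Let
$$u_{m,q}=\frac1m\sum_{j=(q-1)m+1}^{qm}\nabla_j,\qquad d_{m,q}=u_{m,q}-u_{m,q-1}.$$
Since $u_{2m,p}=\frac12(u_{m,2p}+u_{m,2p-1})$,
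$$u_{m,q}-u_{2m,\lfloor q/2\rfloor}=\begin{cases}\frac12d_{m,q},&q\text{ even},\\ d_{m,q}+\frac12d_{m,q-1},&q\text{ odd}.\end{cases}$$
Take $q=\lfloor k/m\rfloor$ and sum over dyadic $m\le k$. The left side telescopes to $u_{1,k}=\nabla_k$. Thus (6), with $d_{m,q}$ in place of $\bar\Delta_{m,q}$, equals $\nabla_k$.

*Step 2: bias and second moments.* The agents $i(j,m)$ with $(q-1)m<j\le qm$ first influence the algorithm through $g_{qm}$. They are therefore independent of $z_1,\dots,z_{qm}$. Conditionally on these iterates, the vectors $\Delta_{j,m}$ of the block are independent, and each has seminorm at most $2$. Write
$$\bar\Delta_{m,q}-d_{m,q}=\xi_{m,q}+b_{m,q},$$
where $\xi_{m,q}$ is $\bar\Delta_{m,q}$ minus its conditional mean.

The bias $b_{m,q}$ arises because the losses may change within an iteration. By Lemma 1, the conditional mean of $\Delta_{j,m}$ is within $\sqrt{8\delta_j}+\sqrt{8\delta_{j-m}}$ of $\nabla_j-\nabla_{j-m}$. Hence $m\|b_{m,q}\|^2\le16\sum_j(\delta_j+\delta_{j-m})$, where $j$ runs over the block. Consequently,
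$$\sum_{m,q}2m\|b_{m,q}\|^2\le64\ell H.\tag{11}$$

For $j>m$, compare both answers of agent $i=i(j,m)$ with the gradients of $f_{i,t_j}$ at the same points. Lemma 1 and (3), averaged over $i$, give
$$\mathbb E\|\Delta_{j,m}\|^2\le3\Big(8\delta_j+2\mathbb ED_{j,m}+8\sum_{l=j-m}^{j-1}\delta_l\Big).$$
For $j\le m$ we have $\|\Delta_{j,m}\|\le1$. For each $m$, a given $\delta_l$ occurs for at most $m+1\le2m$ indices $j$. Therefore
$$\sum_m\frac1m\sum_{j<N}\mathbb E\|\Delta_{j,m}\|^2\le\ell+12\,\mathbb EY+48\ell H.\tag{12}$$

Similarly, $\|\nabla_k-\nabla_{k-1}\|^2\le4D_{k,1}+16\delta_{k-1}$ for $k\ge2$, so
$$\sum_{k=1}^N\|\nabla_k-\nabla_{k-1}\|^2\le1+8Y+16H.\tag{13}$$

*Step 3: the noise of one block.* Fix a block and condition as in Step 2. Put
$$S=\sum_j\sigma_j\Delta_{j,m},\qquad Q=\sum_j\|\Delta_{j,m}\|^2\le4m.$$
Since $\omega$ is convex and nondecreasing, symmetrization gives
$$\mathbb E\,\omega(\|\xi_{m,q}\|/\lambda)\le\mathbb E\,\omega\big(2\|S\|/(m\lambda)\big).$$

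Now condition also on the $\Delta_{j,m}$. By (4), $\mathbb E\|S\|\le\sqrt{\kappa_mQ}$. The bounded-differences inequality shows that, with probability at least $1-1/m$,
$$\|S\|\le\sqrt{\kappa_mQ}+\sqrt{2Q\ln m}\le\frac\lambda{20}\sqrt{\kappa_mQ}.$$
On this event the argument of $\omega$ is at most $\theta\sqrt{\kappa_m/m}$, where $\theta=\frac1{10}\sqrt{Q/m}\le1$. By (7), its value is at most $Q/(100m^2)$.

On the complementary event, $\|S\|^2\le mQ$ and $\omega(s)\le s^2$ bound the value by $Q/(100m)$. Removing the conditioning, we get
$$\mathbb E\,\omega(\|\xi_{m,q}\|/\lambda)\le\frac{\mathbb EQ}{50m^2}.\tag{14}$$

*Step 4: summation.* By Step 1, $e_k$ is at most $\|\nabla_k-\nabla_{k-1}\|$ plus the sum of $\|\xi_{m,q}\|+\|b_{m,q}\|$ over the blocks used in $g_{k-1}$. This is a sum of at most $4\ell+1\le5\ell$ terms. By Jensen's inequality and $\omega(0)=0$, the value $\Psi(e_k)$ is at most the sum of $\omega(\text{term}/\lambda)$ over these terms.

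A block of length $m$ is used for at most $2m$ values of $k$. Apply (14) and (12) to the noise terms. Apply $\omega(s/\lambda)\le s^2/400$, (11) and (13) to the others. This gives
$$\mathbb E\sum_k\Psi(e_k)\le\frac{\ell+12\mathbb EY+48\ell H}{25}+\frac{1+8\mathbb EY+80\ell H}{400}\le\frac12\mathbb EY+\frac52\ell H.\qquad\square$$

## Appendix C: Proof of Lemma 3

The definitions of $y_k$ and $D_{k,m}$ give
$$\langle\nabla_k,z_k-y_k\rangle=\sum_{m\in\mathcal D}\frac1{2m}\big[\Phi_k(z_k)-\Phi_k(z_{k-m})+D_{k,m}\big].\tag{15}$$

For $k>m$,
$$\Phi_k(z_{k-m})-\min_X\Phi_k\le r_{k-m}+2\sum_{l=k-m}^{k-1}\delta_l.$$
For $k\le m$, the left side is at most $1$. Since $r_k\ge0$, summing over $k$ gives
$$\sum_{k=1}^N\big[\Phi_k(z_{k-m})-\Phi_k(z_k)\big]\le\begin{cases}m+2mH,&m\le N,\\ N,&m>N.\end{cases}$$
Weight these bounds by $1/(2m)$ and use (15). We obtain
$$Y+\sum_k\langle\nabla_k,y_k-z_k\rangle\le\ell\big(\tfrac12+H\big)+1\le\tfrac52\ell H.\tag{16}$$

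The FW step satisfies $\langle\nabla_k,y_k-z_k\rangle\ge\alpha_k(a_k-e_k)$, and $\alpha_ka_k=2\Psi(a_k/2)$. The ratio $\Psi(s)/s$ is nondecreasing. Considering the cases $e_k\le a_k/2$ and $e_k>a_k/2$ therefore gives
$$\alpha_ke_k\le\max\{\Psi(a_k/2),\Psi(e_k)\}.$$
Hence $\langle\nabla_k,y_k-z_k\rangle\ge\Psi(a_k/2)-\Psi(e_k)$. Substitute this into (16). $\square$

## Appendix D: Proof of Theorem 2

In all lower bounds we draw the losses at random. Averaging then yields a fixed sequence with the same bound. A division into $P\le T$ *phases* means $P$ consecutive intervals of length $\lfloor T/P\rfloor$. These cover at least $T/2$ rounds, and the remaining rounds repeat the last losses.

*Step 1: two facts about signed sums.* Let
$$\rho(m)=\max_{\|v_j\|\le1}\mathbb E\Big\|\sum_{j=1}^m\sigma_jv_j\Big\|.$$
The maximum is attained by compactness, after factoring out the kernel of the seminorm. The function $\rho$ is nondecreasing. We use the Khintchine-Kahane inequality $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$, valid for every signed sum $S$ in a normed space [21]. We claim that
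$$\rho(8m)\ge2\rho(m),\qquad\rho(2m)\ge\tfrac12\sqrt{m\kappa_m}.\tag{17}$$

Both claims follow from a standard splitting argument. For the first, repeat each vector eight times. A sum of eight signs is distributed as a sign times an independent magnitude of mean at least $2$. Apply Jensen's inequality to the magnitudes.

For the second, take any vectors with $\sum_{j\le m}\|v_j\|^2=m$. Replace $v_j$ by $k_j=\max\{1,\lceil\|v_j\|^2\rceil\}$ copies of $v_j/\sqrt{k_j}$. This produces at most $2m$ vectors of seminorm at most $1$. The resulting coefficient of $v_j$ is symmetric, with mean absolute value at least $1/\sqrt2$. Jensen's inequality and the contraction principle [20] give
$$\rho(2m)\ge\frac1{\sqrt2}\,\mathbb E\Big\|\sum_j\sigma_jv_j\Big\|\ge\frac12\Big(\mathbb E\Big\|\sum_j\sigma_jv_j\Big\|^2\Big)^{1/2}.$$
Taking the supremum proves (17).

*Step 2: the term $H$.* Fix $x^\circ\in X$ and use $P=\lceil H/2\rceil$ phases. Every loss below has the form $-\langle v,x-x^\circ\rangle$ with $\|v\|\le1$, and is constant within a phase. Hence Assumption 2 holds and $H_T\le2(P-1)\le H$.

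Give all agents the same vector $\pm v$, where $\|v\|=1$ and the sign is redrawn in each phase. The first round of each phase has expected regret $n/2$. The total is at least $nH/4$.

*Step 3: the main term.* Put $b=256m_*$ and $m=8b\le n$. Choose $v_1,\dots,v_m$ attaining $\rho(m)$. Form $m$ groups of $\lfloor n/m\rfloor$ agents, and give any remaining agents zero loss.

Independently in each phase, draw fresh signs and assign the vectors $\sigma_jv_j$ to the groups by a uniform permutation. With $S=\sum_j\sigma_jv_j$, the regret of a point $x$ in one round is $\lfloor n/m\rfloor\Gamma(x)$, where
$$\Gamma(x)=\max_{u\in X}\langle S,u-x\rangle\in[0,\|S\|].$$

Fix a phase $p$. Disclose the index and sign of each group reached by the first $b$ queries of the phase. Then disclose further groups until exactly $b$ are known. Let $S'$ be the sum of the disclosed vectors.

Whichever new group is selected, its index is uniform among the unused indices and its sign is fresh. Thus $S'$ is distributed as a signed sum over a uniformly random $b$-subset. In particular, $\mathbb E\|S'\|\le\rho(b)$. The conditional mean of $S$, given the disclosures, the earlier phases and the learner's seed, is $S'$.

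For a round $t$ of the phase, let $x_t'=x_t$ if at most $b$ queries of the phase precede that decision. Otherwise let $x_t'=x^\circ$. The point $x_t'$ is determined by the information just listed. Since $S$ and $S'$ have symmetric distributions,
$$\mathbb E\Gamma(x_t')\ge\tfrac12\mathbb E\|S\|-\tfrac12\mathbb E\|S'\|\ge\tfrac14\rho(m).$$

Let $\pi_p$ be the probability that phase $p$ contains more than $b$ queries. The Cauchy-Schwarz and Khintchine-Kahane inequalities give
$$\mathbb E\Gamma(x_t)\ge\rho(m)\big(\tfrac14-\sqrt{2\pi_p}\big).$$
The budget implies $\frac1P\sum_p\pi_p\le B/(Pb)\le1/128$. So the average of $\sqrt{2\pi_p}$ is at most $1/8$. By (17), the expected regret is at least
$$\frac T2\cdot\frac n{2m}\cdot\frac{\rho(m)}8\ge cnT\sqrt{\kappa_{m_*}/m_*}.$$
Finally, $m_*\le2KT/H$. Taking the worse of the instances in Steps 2 and 3 completes the proof. $\square$

## Appendix E: Proof of Proposition 1

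If $T<H\sqrt K$, the bound $nH/4$ suffices. Otherwise, put
$$\tau=\big\lceil(T/(H\sqrt K))^{2/3}\big\rceil,\qquad\varepsilon=\frac1{4\pi\sqrt{K\tau}}.$$
Draw $s_1,\dots,s_n$ independently from the density $p(s)=2\cos^2(\pi s)$ on $[-\frac12,\frac12]$. Let $f_{i,t}(x)=(s_i+\sigma\varepsilon)x$, where the common sign $\sigma$ is redrawn every $\tau$ rounds. Assumption 2 holds, and $H_T\le2\varepsilon T/\tau\le H$.

Because no agent is queried twice, the slopes observed within an interval are independent with density $p(\cdot-\sigma\varepsilon)$, given $\sigma$. The derivative of $\sqrt p$ has $L^2$ norm $\pi$. Hence the square roots of the two possible densities are within $2\pi\varepsilon$ in $L^2$.

Squared Hellinger distance is subadditive over products. The two laws of at most $K\tau$ observations are therefore within total variation $2\pi\varepsilon\sqrt{K\tau}=1/2$.

It follows that each decision has expected suboptimality at least $\varepsilon/4$ for the function $\sigma\varepsilon x$. Passing to $F_t/n$ changes the suboptimality by at most $|\frac1n\sum_is_i|$, whose mean is at most $\varepsilon/8$ for large $n$. The expected regret is thus at least $n\varepsilon T/8\ge cnT^{2/3}(H/K)^{1/3}$. $\square$

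## Appendix F: Proof of Theorem 3

Here $\|\cdot\|=2\|\cdot\|_2$ and $\kappa=1$.

**Upper bound.** If $n>\sqrt{B/H}$, apply Theorem 1. Otherwise put $\varepsilon=(\sqrt nH/B)^{2/3}$, so that $\varepsilon\le1/n$.

We use the following consequence of [10, Theorem 1]. Consider an average of $n$ convex functions on a closed convex set. If their smoothness constants, the diameter and the initial gap are all $\mathcal O(1)$, then $\mathcal O(n\log(2n)+\sqrt{n/\varepsilon})$ component gradients suffice for expected error $\varepsilon$.

One solve therefore takes at most $Q=\mathcal O(\sqrt{n/\varepsilon}\log(2n))$ queries. Solve the current problem in every round divisible by $\tau=\lceil QT/B\rceil$, and play the most recent solution. This respects the budget. The expected regret divided by $n$ is at most
$$T\varepsilon+\tau(1+2H)=\mathcal O\big(H+T\varepsilon\log(2n)\big).$$

**Lower bound.** We adapt the flattened chains of Woodworth and Srebro [11]. All chains are present from the start, and a small linear term activates a new family in each phase.

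Put
$$\varepsilon=\min\Big\{\Big(\frac H{48B}\Big)^{1/2},\Big(\frac{\sqrt nH}{48B}\Big)^{2/3}\Big\}\le1.$$
It suffices to prove a lower bound $cn\varepsilon T$. By the bound $nH/4$ of Theorem 2, we may assume $\varepsilon\ge H/T$. Define
$$P=\lfloor H/\varepsilon\rfloor,\quad s=\lceil\varepsilon n\rceil,\quad A=\lfloor n/s\rfloor,\quad J=\big\lfloor\sqrt{s/(n\varepsilon)}\big\rfloor,\quad W=AJ.$$
These are positive integers, and $P\le T$. Since $s\le\max\{1,2\varepsilon n\}$,
$$W\ge\tfrac14\sqrt{n/(s\varepsilon)}\ge\tfrac16\min\{\sqrt{n/\varepsilon},1/\varepsilon\}.$$
Together with $P\ge H/(2\varepsilon)$, this gives $B\le PW/4$.

*The losses.* Use $P$ phases and $A$ groups of $s$ agents. Assign the labels $p$ and $(p,a,j)$, for $1\le p\le P$, $1\le a\le A$ and $1\le j\le J$, to distinct coordinates of $\mathbb R^d$ uniformly at random. Write $w_p$ and $w_{p,a,j}$ for the corresponding coordinates of a point $x$. Set
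$$\beta=W^{-1/2},\qquad w_{p,a,0}=\beta w_p,\qquad\eta=\frac\beta{8J+4},\qquad\psi(u)=\tfrac12(|u|-2\eta)_+^2.$$
In phase $p$, an agent of group $a$ has loss
$$\frac1{16}\sum_{p'=1}^P\sum_{j=1}^J\psi(w_{p',a,j-1}-w_{p',a,j})-\frac\varepsilon{1024}w_p.$$
Agents outside the groups have only the linear term.

These functions are convex and $\frac14$-smooth on $\mathbb R^d$, with Euclidean gradient norm at most $\frac12$ on $X$. So Assumption 2 holds by Remark 1. Also, $H_T\le2P\varepsilon/1024\le H$.

*What the queries reveal.* Consider the following simulated run.

- The position of label $p$ is disclosed when phase $p$ starts.
- A query to group $a$ in phase $p$ discloses the next undisclosed label, if there is one, of every chain $(p',a)$ with $p'\le p$.
- The answer uses the linear term and only those $\psi$-terms of the queried loss that contain a label disclosed before the query.

All answers depend only on disclosed positions. Given the past, the other labels are therefore uniformly placed among the remaining coordinates.

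A point of $X$ has at most $\eta^{-2}$ coordinates exceeding $\eta$ in absolute value. Let $L=P(W+1)$ be the number of labels. The probability that some query point or decision has such a coordinate at a label not yet disclosed is at most
$$\frac{(B+T)L}{\eta^2(d-L)}.$$
For large $d$ this is at most $1/2$. Outside this event, every omitted $\psi$-term has zero value and gradient, so the simulated and real runs coincide. We work outside this event from now on.

*The regret.* Since $B\le PW/4$, at least half of the phases contain at most $W/2$ queries. In such a phase $p$, at least $A/2$ chains are never fully disclosed. Every decision of the phase satisfies $|w_{p,a,J}|\le\eta$ on these chains.

The unit vector with $w_p=1/\sqrt2$, all $w_{p,a,j}=\beta/\sqrt2$, and other coordinates zero has mean loss $-\varepsilon/(1024\sqrt2)$. We compare it with a decision in two cases.

If $w_p\le1/2$, the mean loss of the decision is at least $-\varepsilon/2048$.

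If $w_p>1/2$, each unfinished chain satisfies
$$\sum_{j=1}^J\big(|w_{p,a,j-1}-w_{p,a,j}|-2\eta\big)_+\ge\frac\beta2-(2J+1)\eta=\frac\beta4.$$
Its $\psi$-terms therefore sum to at least $\beta^2/(32J)$. Since $s/n\ge\varepsilon J^2$, the unfinished chains contribute at least
$$\frac1{16}\cdot\frac A2\cdot\varepsilon J^2\cdot\frac{\beta^2}{32J}=\frac\varepsilon{1024}$$
to the mean loss, which is then nonnegative.

In both cases the suboptimality is at least $\varepsilon/5120$. With probability at least $1/2$, this holds in at least $T/4$ rounds. The expected regret is therefore at least $cn\varepsilon T$. $\square$
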